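# Adaptive weights smoothing learns a hidden index on the high-dimensional sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive weights smoothing (AWS) averages over Euclidean balls, yet it has been described as dimension free. We prove a statistical form of this claim. The design is uniform on the sphere in $\mathbb R^d$, the responses follow a one-parameter exponential family, and the sample size $n$ is at most polynomial in $d$. The procedure has no memory step and uses the same data in all iterations.

Let the parameter be a Lipschitz or bounded-variation function of an unknown linear index, and let it be correlated with that index. If $n/(d\log d)\to\infty$, suitably stopped AWS is consistent for all but an arbitrarily small fraction of the penalty levels $\log n\ll\lambda\le cn/d$. With tuning by validation, its squared error for Lipschitz links is $O(d\log n/n+d^{-c})$. More generally, let the first nonconstant harmonic component of the parameter have degree $r$ and norm bounded below. Then suitably tuned AWS estimates the regression on that component from $d^{r+\epsilon}$ observations, provided this regression is Lipschitz.

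*Keywords:* adaptive weights, local likelihood, curse of dimensionality, single-index model, classification

*AMS Subject Classification:* 62G08

## 1 Introduction

Local averaging relies on having observations near the point of estimation. In high dimension there are none. If polynomially many points are drawn from the unit sphere in $\mathbb R^d$, all their distances are $\sqrt2+o(1)$. Kernel and nearest neighbor estimates then fail even when the target depends on a single linear form. See Ghorbani et al. (2021) and Hsu (2021) for lower bounds on linear methods, and Zavatone-Veth and Pehlevan (2024) for kernel smoothing with exponentially large samples.

AWS was introduced by Polzehl and Spokoiny (2000) and extended to local likelihood models in Polzehl and Spokoiny (2002), called PS2002 below. It averages over growing balls and discounts points whose current estimates differ from the estimate at the center. PS2002 calls the method dimension free and proposes it for classification, where kernel methods meet the curse of dimensionality. No proof is given there.

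Later theory does not reach this question. Polzehl and Spokoiny (2006) rely in part on an assumed independence between weights and data. Becker and Mathé (2013) take the propagation condition as a hypothesis. In both papers, regions are separated because the previous estimates are already accurate on each side of an edge. In high dimension, plain averaging over balls does not supply such estimates.

This paper shows that the claim nevertheless holds for single-index models on the sphere, if the response is correlated with the index. Averaging over a ball leaves a trace of the index of size about $d^{-1/2}$. The statistical penalty amplifies this trace at a doubly exponential rate, until AWS becomes a one-dimensional kernel smoother along the index. For most values of $\lambda$, and with suitable stopping, $n\gg d\log d$ observations suffice. No method can work with $o(d)$ observations. The same mechanism finds polynomial features of any fixed degree. We prove this for the memoryless procedure with the default kernels of PS2002, without splitting the sample between iterations.

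Several related ideas are known.

- A linear fit identifies the index under a Gaussian design (Brillinger, 1983).
- Hristache, Juditsky and Spokoiny (2001), Lanteri, Maggioni and Vigogna (2020), and Zhu et al. (2026) estimate the relevant directions or adapt the metric explicitly.
- Averaging or refitting over level sets of a pilot estimate appears in Salmon, Willett and Arias-Castro (2012) and Globus-Harris et al. (2023).
- Closest to our results is Nichani, Damian and Lee (2023). Their three-layer network is trained in two stages on separate samples and learns a function of a kernel transform of the target. It needs $\tilde O(d)$ observations for linear features and $\tilde O(d^2)$ for quadratic ones. Wang, Nichani and Lee (2023) treat polynomial links and a class of features of higher degree.

We do not improve the sample size exponents of those methods. Our result is that an existing local averaging procedure attains them, although it sees the design only through distances and never fits a direction or changes its metric.

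Section 2 gives the model and Section 3 the procedure. The main results are in Section 4, and Section 5 applies them to validation and classification. Section 6 lists their limits. The proofs are in Section 7.

## 2 Model and problem

Let $(X_j,Y_j)$, $j=1,\dots,n$, be i.i.d., with $X_j$ uniform on the unit sphere $\mathbb S\subset\mathbb R^d$. Given $X_j=x$, the response has density $p(y,\theta(x))$ with respect to a measure $P$. Here $p(y,\theta)$ is a natural exponential family parametrized by its mean, with Kullback–Leibler divergence $Q(\theta,\theta')$ and Fisher information $I(\theta)$. The function $\theta(\cdot)$ takes values in a known compact interval $\Theta$ in the interior of the range of means. This covers the Gaussian, Bernoulli, Poisson and exponential models, and the volatility model with squared returns as responses.

We write $\|\cdot\|$ for the $L^2$ norm under the uniform law. We assume that the expansion of $\theta$ in spherical harmonics has the form
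$$\theta=m+\mu f+(\text{harmonics of degree}>r),\qquad \|f\|=1,\quad \mu\ge\mu_0>0,\tag{2.1}$$
where $m$ is constant and $f$ is an unknown harmonic of degree $r\ge1$. Let $g:\mathbb R\to\Theta$ be a version of $g(t)=E[Y\mid f(X)=t]$. Its regularity is measured by
$$\omega(t,\delta)=\sup_{|t'-t|\le\delta}|g(t')-g(t)|,\qquad \Omega(\delta)=E\,\omega^2(f(X),\delta).$$
If $g$ is Lipschitz, then $\Omega(\delta)=O(\delta^2)$. If $g$ has bounded variation and $f(X)$ has a bounded density, then $\Omega(\delta)=O(\delta)$.

**Example 2.1.** [Single-index model] Let $f(x)=\sqrt d\,\langle v,x\rangle$ for an unknown unit vector $v$, and let $\theta=g\circ f$. Then (2.1) holds with $r=1$ if $E[fg(f)]\ge\mu_0$. The link need not be monotone or continuous.

**Example 2.2.** [Two homogeneous regions] In Example 2.1 take $g(t)=\theta_0+(\theta_1-\theta_0)\mathbf 1(t>t_0)$, with fixed $t_0$ and $\theta_0<\theta_1$. The edge is an unknown hyperplane.

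**Example 2.3.** [Curved edge] Let $\Pi$ be an unknown orthogonal projector of rank $\lfloor d/2\rfloor$. Let $f$ be $|\Pi x|^2$, centered and normalized, and let $\theta=g\circ f$ with $E[fg(f)]\ge\mu_0$. Every harmonic component of $\theta$ is invariant under the orthogonal maps commuting with $\Pi$, so (2.1) holds with $r=2$. The edge has about $d^2/4$ parameters.

We let $d\to\infty$ with $n\le d^A$. Constants $c,C$ may depend on the family, $\Theta$, $\mu_0$, $r$, $A$ and the growth factor $a$ below.

## 3 Adaptive weights smoothing

### 3.1 The procedure

PS2002 prescribes that the mean number of points in a ball should grow by a fixed factor $a>1$ at each step. Accordingly, define $h_k$ by
$$\boldsymbol P(|X_1-X_2|<h_k)=p_k:=\min\{a^kn^{-3},1/2\}.$$
With high probability the first balls contain only their centers. We evaluate the estimate at every $x\in\mathbb S$, as in Section 9 of PS2002.

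**1. Initialization.** Let $\widehat\theta^{(0)}$ be the global MLE and $\widehat N^{(0)}=n$.

**2. Iteration.** For $k\ge1$ compute the penalty
$$s^{(k)}(x,x')=\lambda^{-1}\widehat N^{(k-1)}(x)\,Q\big(\widehat\theta^{(k-1)}(x),\widehat\theta^{(k-1)}(x')\big),$$
or its symmetrization $\{s^{(k)}(x,x')+s^{(k)}(x',x)\}/2$. All results hold for both. Put
$$w_j^{(k)}(x)=\big(1-|x-X_j|^2/h_k^2\big)_+\exp\{-s^{(k)}(x,X_j)\},\qquad \widehat N^{(k)}(x)=\sum_jw_j^{(k)}(x).$$
Let $\widehat\theta^{(k)}(x)$ be the local MLE over $\Theta$, that is, the projection of $\sum_jw_j^{(k)}(x)Y_j/\widehat N^{(k)}(x)$ onto $\Theta$. If all weights vanish, keep the previous value.

**3. Stopping.** Stop at some step $k\le k_{\max}:=\lceil4\log_an\rceil$.

The memory parameter of PS2002 is set to zero. Becker and Mathé (2013) also study a memoryless procedure.

### 3.2 The mechanism

The following is only a guide to the proof. While the estimates are close to each other, $\exp(-s)\approx1-s$, and $s$ is proportional to $(\widehat\theta_i-\widehat\theta_j)^2$. The cross term of this square feeds the deviation of $\widehat\theta_i$ back into the next estimate. The feedback factor is proportional to the local covariance between the estimates and the responses.

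By concentration of measure, this covariance is nearly the same in every ball. Its rescaled value follows a scalar recursion $e_{k+1}\approx b_{k+1}+Ce_k^2$, where $b_k$ comes from plain kernel smoothing. For $r=1$, eventually $b_k\asymp np_k/(d\lambda)$. Once the balls contain a large multiple of $d\lambda$ points, $e_k$ is squared at each step. After $O(\log\log d)$ more steps, the weights retain only points with nearly the same value of $f$.

## 4 The "dimension free" property

Fix $\kappa\in(0,0.01]$. The constants in the next two theorems do not depend on $\kappa$.

**Theorem 4.1.** *Consider the single-index model of Example 2.1. There are constants $c_0,C$ with the following property. Let $\Lambda/\log n\to\infty$ and $\Lambda\le c_0n/d$, and put*
$$\delta=C\sqrt{\log n/\Lambda}+d^{-\kappa}.$$
*With probability tending to one there exist*

- *a set $\mathcal E\subset[\Lambda/2,\Lambda]$, consisting of at most $C$ intervals of total length at most $C\kappa\Lambda$, and*
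- *a set $\mathcal G\subset\mathbb S$ of measure at least $1-1/n$ that contains $X_1,\dots,X_n$,*

*such that every $\lambda\in[\Lambda/2,\Lambda]\setminus\mathcal E$ has a step $k\le k_{\max}$ with*
$$|\widehat\theta^{(k)}(x)-\theta(x)|\le C\{\omega(f(x),\delta)+\delta\}\quad\text{for all }x\in\mathcal G\text{ with }|f(x)|\le2\sqrt{\kappa\log d}.\tag{4.1}$$
*At this step, $\|\widehat\theta^{(k)}-\theta\|^2\le C\{\Omega(\delta)+\delta^2\}$.*

The second result needs no single-index structure.

**Theorem 4.2.** *Assume (2.1), and let*
$$d^{(r-1)/2+20\kappa}\le\Lambda\le n\,d^{-(r+1)/2-20\kappa}.$$
*With probability tending to one, there are $k\le k_{\max}$ and $\lambda$ in the grid $\mathcal L=\{\Lambda\exp(-l/d):l=0,1,\dots,\lfloor d\log d\rfloor\}$ such that*
$$\|\widehat\theta^{(k)}-g\circ f\|^2\le2\,\Omega(d^{-\kappa})+d^{-\kappa}.$$

An admissible $\Lambda$ exists as soon as $n\ge d^{r+40\kappa}$.

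**Remark 4.1.** The upper limit for $\lambda$ in Theorem 4.1 is sharp up to a logarithm. If $\lambda d/(n\log n)\to\infty$, the proof of Lemma 7.3 applies at every step. The estimates at the largest bandwidth are then $m+o(1)$ at all design points.

**Remark 4.2.** The adaptive weights are essential, by a known dimension argument (Hsu, 2021). An estimate $\sum_jw_j(x)Y_j$ whose weights depend only on the design lies in a space of dimension $n$. Let $\ell\ge A$ and rotate $\theta$ at random. The part of $\theta$ of degree above $\ell$ has a covariance operator of norm $O(d^{-\ell-1})$. The space therefore captures only $o(1)$ of this part on average. For a fixed bounded nonconstant link, the norm of this part does not tend to zero, so the estimate is inconsistent.

## 5 Application to validation and classification

PS2002 suggests cross-validation for stopping. We use its simplest form. Among the estimates with $\lambda\in\mathcal L$ and $k\le k_{\max}$, let $\widetilde\theta$ minimize the squared prediction error on a second independent sample of size $n$.

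**Corollary 5.1.** *For a sufficiently small fixed $\kappa$, the $L^2$ bound of Theorem 4.1 holds for $\widetilde\theta$, up to a constant factor and with probability tending to one. The same is true of Theorem 4.2 when $\theta=g\circ f$. In particular, in Example 2.1 with a Lipschitz link, $n/(d\log d)\to\infty$ and $\Lambda=c_0n/d$,*
$$\|\widetilde\theta-\theta\|^2=O_P\Big(\frac{d\log n}{n}+d^{-2\kappa}\Big).\tag{5.1}$$

*Proof.* In Theorem 4.1 the grid meets $[\Lambda/2,\Lambda]\setminus\mathcal E$ if $C\kappa<1/4$. Condition on the first sample. For each candidate, $(Y-\widehat\theta(X))^2-(Y-\theta(X))^2$ has mean $\|\widehat\theta-\theta\|^2$. It satisfies Bernstein's moment condition with variance at most a constant times this mean. A union bound gives $\|\widetilde\theta-\theta\|^2\le2\min\|\widehat\theta-\theta\|^2+C\log d/n$ with probability tending to one. ∎

For a fixed Lipschitz link, the functions with directions $v$ and $v'$ are at $L^2$ distance of order $|v-v'|$. Fano's inequality then gives the usual lower bound of order $\min(1,d/n)$. Thus (5.1) is minimax up to a factor $\log n$ when $d\log d\ll n\le d^{1+2\kappa}$.

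For binary responses, the rule $\mathbf 1(\widetilde\theta\ge1/2)$ has excess risk at most $2\|\widetilde\theta-\theta\|$. In Example 2.2 with $\theta_0<1/2<\theta_1$, it therefore approaches the Bayes risk when $n/(d\log d)\to\infty$. The estimate in (4.1) also preserves the contrast. At all points covered by (4.1) outside the slab $|f-t_0|\le\delta$, it is within $C\delta$ of the correct level.

## 6 Scope of the results

The proofs use the uniform design and the absence of a memory step. They describe the iterations up to the stated step, and make no claim about later ones. We do not know whether the exceptional set $\mathcal E$ can be removed. The results concern one feature $f$, and we do not show that further iterations find others. The powers of $d$ are not optimized.

## 7 Appendix

### 7.1 Notation and kernel sums

We work under the assumptions of either theorem, with $\lambda\in[\Lambda/C_*,\Lambda]$. Here $C_*=2$ for Theorem 4.1, and $C_*$ is a constant chosen in Section 7.4 for Theorem 4.2.

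Let $X_0$ be an independent uniform test point. The index $i$ runs over $0,\dots,n$, and $j$ runs over $1,\dots,n$. For vectors, $\|\cdot\|_\infty$ is the maximum norm and $\operatorname{osc}$ is the maximum minus the minimum. Put $f_i=f(X_i)$, $\tilde Y_j=Y_j-m$ and $I=I(m)$. Since $\operatorname{Var}\theta(X)\ge\mu_0^2$, the point $m$ is bounded away from the ends of $\Theta$. The responses are uniformly subexponential.

"With overwhelming probability" (w.o.p.) means with probability at least $1-n^{-M}$ for any fixed $M$, the constants depending on $M$. We use three standard facts.

- **Lévy's inequality** (Ledoux, 2001). If $F$ is 1-Lipschitz on $\mathbb S$, then $\boldsymbol P(|F-EF|>t)\le2\exp(-cdt^2)$.
- **Hypercontractivity** (Beckner, 1992). A harmonic $h$ of degree $\ell$ satisfies $\|h\|_{L^q}\le(q-1)^{\ell/2}\|h\|$ for $q\ge2$.
- **Funk–Hecke formula.** For such $h$, $E[K(\langle x,X\rangle)h(X)]=h(x)E[K(t)\Phi_\ell(t)]$, where $t=\langle X_1,X_2\rangle$. The normalized Gegenbauer polynomial is
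$$\Phi_\ell(t)=(1+O(1/d))t^\ell+\sum_{1\le q\le\ell/2}O(d^{-q})t^{\ell-2q},$$
and $1/E\Phi_\ell^2(t)$ is the dimension of the harmonics of degree $\ell$.

The location weight at step $k$ is $K_{ij}=K_k(\langle X_i,X_j\rangle)$, where
$$K_k(t)=(t-\tau_k)_+/(1-\tau_k),\qquad\tau_k=1-h_k^2/2\ge0.$$
The density of $t$ is proportional to $(1-t^2)^{(d-3)/2}$. Hence $\sigma_k:=\tau_k+d^{-1/2}\asymp\sqrt{\log(1/p_k)/d}$. Given $t>\tau_k$, the variable $d\sigma_k(t-\tau_k)$ has uniformly exponential tails and mean bounded below. With $N_k=nEK_k(t)$, $B_{k,\ell}=nE[K_k(t)\Phi_\ell(t)]$ and $B_k=B_{k,r}$, this gives
$$N_k\asymp\frac{np_k}{d\sigma_k},\qquad nEK_k^2\le\frac{CN_k}{\sqrt d},\qquad|B_{k,\ell}|\le C_\ell N_k\sigma_k^\ell,\qquad B_k\asymp N_k\sigma_k^r.\tag{7.1}$$
The last relation holds if $r=1$, or if $p_k$ is small enough that $\Phi_r(t)\ge t^r/2$ for $t\ge\tau_k$. In these cases $B_k$ is nondecreasing.

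Let $k_*$ be the first step with $B_k\ge C_1\Lambda$, where $C_1$ is fixed in Lemma 7.4. In Theorem 4.1 it exists if $c_0$ is small. In Theorem 4.2 it exists and $p_{k_*}\le Cd^{-20\kappa}$, so (7.1) applies at all steps used below. In both cases $\log_an\le k_*\le3\log_an+1$, and
$$B_{k_*-l}\le C\Lambda a^{-l/2},\qquad B_{k_*+l}\le C\Lambda a^l.\tag{7.2}$$

Put
$$\rho=d^{(r-1)/2}\log n,\qquad\varepsilon=\sqrt{\rho/\Lambda},\qquad\vartheta=\varepsilon^2+1/\log n,\qquad H_k=\rho+B_k(\log n)^r.$$
Then $\varepsilon,\vartheta\to0$. Let $k_1=k_*-\lceil C_2\log\log d\rceil$, with $C_2$ so large that $H_k\le\vartheta\Lambda$ for $k\le k_1$. Finally, set
$$L=\Big\lceil\frac{4\log d}{\log(1/\vartheta)}\Big\rceil,\qquad k_0=k_*-L,\qquad\mathcal W=\{k_0-1,\dots,k_*+L\},\qquad D=a^L.$$
Then $D=d^{o(1)}$, while $D$ eventually exceeds $\exp\{C(\log\log d)^2\}$ for every $C$.

We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le D^Cy$ with $C$ independent of $i,j,k,\lambda$. For $k\in\mathcal W$, the ratios
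$$B_k/\Lambda,\qquad N_k/(\Lambda d^{r/2}),\qquad np_k/(\Lambda d^{(r+1)/2})$$
and their inverses are $\prec1$.

Define the kernel sums, local averages and global average by
$$R_i^{(k)}=\sum_jK_{ij}\tilde Y_j,\qquad P_iU=N_k^{-1}\sum_jK_{ij}U_j,\qquad JU=n^{-1}\sum_jU_j.$$

**Lemma 7.1.** *W.o.p., for all $i,j$ and all $k\le k_*+L$ (all $k$ if $r=1$):*

*(a) $|Y_j|\le C\log n$, $|f_i|\le C(\log n)^{r/2}$, and $|\langle X_i,X_j\rangle|\le C\sqrt{\log n/d}$ for $i\ne j$.*

*(b) $|\sum_jK_{ij}-N_k|\le C(\sqrt{N_kd^{-1/2}\log n}+\log n)$ and $\sum_jK_{ij}|\tilde Y_j|\le C(N_k+\log n)$.*

*(c) $|R_i^{(k)}-\mu B_kf_i|\le C(\sqrt{B_k\rho}+\log n+B_kd^{-1/3})$. In particular, $\|R^{(k)}\|_\infty\le CH_k$.*

*With probability tending to one, also:*

*(d) $|J\tilde Y|\le d^{-1/2}$, and $J(R^{(k)}\tilde Y)\asymp1+B_k$ for all these $k$.*

*Proof.* Part (a) follows from the tail bounds and hypercontractivity with $q=\log n$. Part (b) is Bernstein's inequality given $X_i$, with the term $j=i$ bounded by (a).

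Let $\theta_\ell$ denote the harmonic components of $\theta$. Then
$$nE[K_k(\langle x,X\rangle)\tilde Y]=\sum_{\ell\ge r}B_{k,\ell}\theta_\ell(x).$$
By Cauchy–Schwarz, $|B_{k,\ell}|\le Cnd^{-\ell_0/2}$ for $\ell>\ell_0$. If $\ell_0$ is a large constant, Markov's inequality bounds these terms in total by $1/n$ at a uniform point, w.o.p. For $r<\ell\le\ell_0$ use $|B_{k,\ell}|\le CB_k\sigma_k$ and hypercontractivity. So w.o.p., at a uniform point $x$,
$$nE[K_k(\langle x,X\rangle)\tilde Y]=\mu B_kf(x)+O(B_kd^{-1/3}+1/n).\tag{7.3}$$
Since $nEK_k^2\le CB_kd^{(r-1)/2}$, Bernstein's inequality gives (c).

For (d), write
$$J(R^{(k)}\tilde Y)=J\tilde Y^2+n^{-1}\sum_{j\ne j'}K_{jj'}\tilde Y_j\tilde Y_{j'}.$$
The first term is $\operatorname{Var}Y+o_P(1)$. The second has mean $(1-1/n)\sum_{\ell\ge r} B_{k,\ell}\|\theta_\ell\|^2=(\mu^2+o(1))B_k+o(1)$. By the variance formula for U-statistics, its variance is at most $C(1+B_k^2+B_k\rho)/n\le C(1+B_k)^2/d$. Apply Chebyshev's inequality to these $O(\log n)$ statistics and to $J\tilde Y$. ∎

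### 7.2 Local averages are almost global

Call a vector $\zeta=\Lambda^{-1}\sum_{l\in\mathcal W}\beta_lR^{(l)}$ a *score* if $\sum|\beta_l|\le D$. The coefficients may depend on the data. By Lemma 7.1, $\|\zeta\|_\infty\prec1$. Functions of a score are considered on $[-\|\zeta\|_\infty-1,\|\zeta\|_\infty+1]$. The norm $\|\phi\|_{\rm BL}$ is the supremum plus the Lipschitz constant there.

**Lemma 7.2.** *There is $\eta\prec d^{-1/2}$ such that w.o.p. the following holds for all $i$, all $k\in\mathcal W$, all scores $\zeta$, all Lipschitz $\phi$, and $Z\in\{1,\tilde Y\}$:*
$$|(P_i-J)(\phi(\zeta)Z)|\prec d^{-1/2}\Big(\sup|\phi|+\int|\phi'|\Big)+J\Big(\int_{\zeta-\eta}^{\zeta+\eta}|\phi'|\Big).\tag{7.4}$$
*In particular, the left side is $\prec d^{-1/2}\|\phi\|_{\rm BL}$.*

*Proof.* We first record two properties of the design that hold w.o.p. and pass to subsamples.

Every cap $\{\langle x,\cdot\rangle\ge\tau_k\}$ contains at most $C(np_k+d\log d)\prec N_k\sqrt d$ design points. This follows from Chernoff's bound on a $d^{-2}$-net of centers, because lowering $\tau_k$ by $d^{-2}$ at most doubles the measure of the cap.

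For all sets $S\subset\{1,\dots,n\}$ and all $|U_j|\le1$,
$$\Big|\sum_{j\in S}U_jX_j\Big|^2\le C|S|\,(1+|S|\log n/d).$$
By convexity it suffices to check signs. For fixed signs, the marginals of the sum are subgaussian with variance $C|S|/d$. Take a union bound over $5^d$ directions and $(2n)^{|S|}$ signed sets.

Together these properties show that $F(x)=N_k^{-1}\sum_{j\ne i}K_k(\langle x,X_j\rangle)U_j$ has Lipschitz constant $\prec\|U\|_\infty$ on $\mathbb S$. Its mean over the sphere is exactly $n^{-1}\sum_{j\ne i}U_j$. Suppose that $(U_j)_{j\ne i}$ is a function of the observations other than the $i$th. Condition on these observations and apply Lévy's inequality to $F(X_i)$. The term $j=i$ is $\prec d^{-1/2}\|U\|_\infty$, so
$$|(P_i-J)U|\prec d^{-1/2}\|U\|_\infty,\tag{7.5}$$
except with conditional probability $2\exp(-c\log^4d)$.

Given a score $\zeta$, round its coefficients to multiples of $1/d$ and delete observation $i$ from every kernel sum. Call the result $\zeta^\circ$. By Lemma 7.1(a), $|\zeta_j-\zeta_j^\circ|\le\eta/10$ for $j\ne i$, with some $10/d\le\eta\prec d^{-1/2}$. There are $\exp(O(\log^2d))$ choices of rounded coefficients and of thresholds $t^\circ\in d^{-1}\mathbb Z\cap[-d,d]$. Hence (7.5) holds w.o.p. for all the vectors $\mathbf 1(\zeta^\circ>t^\circ)Z$ at once.

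Let $t^\circ$ be the grid point nearest to $t$. The indicators $\mathbf 1(\zeta_j>t)$ and $\mathbf 1(\zeta_j^\circ>t^\circ)$ can differ only when $\zeta^\circ_j$ lies in a certain interval with grid endpoints inside $[t-\eta/2,t+\eta/2]$. Applying (7.5) to that interval as well gives
$$|(P_i-J)(\mathbf 1(\zeta>t)Z)|\prec d^{-1/2}+J\mathbf 1(|\zeta-t|\le\eta).$$
Taking $t$ at the left end of the range covers constants. Integration against $\phi'(t)$ now gives (7.4). ∎

From now on we work on the events of Lemmas 7.1 and 7.2. Neither depends on $\lambda$.

### 7.3 Amplification

Write $\widehat\theta_i^{(k)}=\widehat\theta^{(k)}(X_i)$, and similarly $\widehat N_i^{(k)}$ and $s_{ij}^{(k)}$.

**Lemma 7.3.** *For $1\le k\le k_1$,*
$$\Delta_k:=\max_i|\widehat\theta_i^{(k)}-m|\le\frac{CH_k}{N_k+\log n},\qquad\max_{i,j}s_{ij}^{(k+1)}\le\Delta_k.$$

*Proof.* Put $\bar N_k=N_k+\log n$. We show $\bar N_k\Delta_k\le C'H_k$ by induction. If $N_k\le C''\log n$, this holds because $\Theta$ is bounded. That case includes $k=1$.

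Suppose the bound holds at step $k$. Lemma 7.1(b) gives $\widehat N_i^{(k)}\le C\bar N_k$. Since $H_k=o(\lambda)$,
$$s_{ij}^{(k+1)}\le C\bar N_k\Delta_k^2/\lambda=o(1)\Delta_k.$$
If $N_{k+1}>C''\log n$ with $C''$ large, it follows that $\widehat N_i^{(k+1)}\ge\bar N_{k+1}/2$. Also,
$$\Big|\sum_jw_j^{(k+1)}(X_i)\tilde Y_j\Big|\le|R_i^{(k+1)}|+o(1)\Delta_k\bar N_{k+1}\le(C+o(1)C')H_{k+1}.$$
This closes the induction for large $C'$. ∎

Put $a_k=N_{k+1}/N_k\in[1,C]$. Define vectors $V^{(k)}$ and numbers $\alpha_k$ by $V^{(k_0)}=R^{(k_0)}/\lambda$, $\alpha_{k_0}=\mu B_{k_0}/\lambda$, and
$$V^{(k+1)}=\frac{R^{(k+1)}}\lambda+c_kV^{(k)},\qquad\alpha_{k+1}=\frac{\mu B_{k+1}}\lambda+c_k\alpha_k,$$
where $e_k=J(V^{(k)}\tilde Y)$ and $c_k=Ia_ke_k$. Then
$$e_{k+1}=b_{k+1}+Ia_ke_k^2,\qquad b_k:=J(R^{(k)}\tilde Y)/\lambda\asymp(1+B_k)/\lambda.\tag{7.6}$$
Thus $e_k$ is a polynomial in $1/\lambda$ with nonnegative coefficients, no constant term, and degree at most $2^{2L}$. It does not depend on $X_0$. Put $\bar e_k=\max(1,e_k)$ and $\zeta^{(k)}=V^{(k)}/\alpha_k$.

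**Lemma 7.4.** *If $C_1$ is large enough, the following hold for $k_0\le k<k_*+L$.*

*(a) $e_k\le C$ for $k\le k_*$, and $\|V^{(k)}\|_\infty\le C\vartheta$ for $k\le k_1$. For all $k$, $\bar e_{k+1}\asymp\bar e_k^2$, and $V^{(k)}/\bar e_k$ is a score with maximum norm at most $C(\log n)^r$.*

*(b) For $k\ge k_*$,*
$$2^{2^{k-k_*}}\le Ie_k\le C^{2^{k-k_*}},\qquad-\frac{\partial\log e_k}{\partial\log\lambda}\ge c\,2^{k-k_*}.$$

*(c) For $k\ge k_*$, $\alpha_k\asymp e_k$ and $\|\zeta^{(k)}-f\|_\infty\le C(\varepsilon+d^{-1/3})$. The coefficients of the score $\zeta^{(k)}$ satisfy*
$$\beta_l\ge0,\qquad\sum_l\beta_l\le C,\qquad\mu\sum_l\beta_lB_l=\Lambda.\tag{7.7}$$

*Proof.* Write $V^{(k)}=\sum_l\tilde\beta_lR^{(l)}/\lambda$ with $\tilde\beta_l\ge0$. By (7.2), $b_k$ stays below any given constant until a bounded number of steps before $k_*$. Up to that time, induction in (7.6) gives $c_k\le1/2$, and hence $\sum\tilde\beta_l\le2$. The remaining steps up to $k_*$ keep $e_k$ and $\sum\tilde\beta_l$ bounded. With $\|R^{(l)}\|_\infty\le CH_l$, this proves (a) for $k\le k_*$.

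Choose $C_1$ so that $Ib_{k_*}\ge2$ at $\lambda=\Lambda$. Since $Ie_{k+1}\ge(Ie_k)^2$, the lower bound in (b) follows. By (7.2), $\sum_{k\ge k_*}b_{k+1}/e_k^2\le C$. So $e_{k+1}\asymp e_k^2$, which gives the upper bound. The derivative $\dot e_k:=-\partial\log e_k/\partial\log\lambda$ is at least 1 and satisfies
$$\dot e_{k+1}\ge\frac{2\dot e_k}{1+b_{k+1}/(Ie_k^2)}.$$
This completes (b).

The inequality $\sum\tilde\beta_l\le C\alpha_k$ holds at $k_*$. The recursion preserves it because $B_k\ge C_1\Lambda$ from then on. It gives (7.7), and also $e_k\asymp\sum\tilde\beta_l(1+B_l)/\lambda\asymp\alpha_k$. Lemma 7.1(c), (7.7) and Cauchy–Schwarz bound $\zeta^{(k)}-f$. The rest of (a) follows. ∎

We now compare the procedure with $V^{(k)}$. At step $k$ put
$$\gamma_k=\lambda/N_k,\qquad y_i=(\widehat\theta_i^{(k)}-m)/\gamma_k,\qquad\nu_i=\widehat N_i^{(k)}/N_k,$$
so that $\gamma_k\prec d^{-r/2}\prec\gamma_k$. A prime denotes step $k+1$, and $P_i$ uses the kernel of step $k+1$.

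We have $Q(\theta_1,\theta_2)=q(\theta_1,\theta_2)(\theta_1-\theta_2)^2/2$, where $q$ is smooth and $q(m,m)=I$. Hence the next penalty is
$$s_{ij}=\tfrac12\gamma_k\,q_{ij}\,(y_i-y_j)^2,\tag{7.8}$$
where $q_{ij}$ is $\nu_iq(\widehat\theta_i,\widehat\theta_j)$ or its symmetrization. Put $G_{ij}=(1-\exp(-s_{ij}))/\gamma_k$. If the projection onto $\Theta$ is inactive, the update is exactly
$$\nu_i'=P_i1-\gamma_kP_iG_{i\cdot},\qquad\nu_i'y_i'=R_i'/\lambda-a_kP_i(G_{i\cdot}\tilde Y).\tag{7.9}$$
By Lemma 7.1(b), $P_i1=1+O_\prec(d^{-1/2})$ and $P_i|\tilde Y|\le C$.

Write $G_{ij}=\frac I2(y_i-y_j)^2+\Gamma(y_i,\nu_i,y_j,\nu_j)$. Consider the box $|y|\le\Delta$, $|\nu-1|\le\chi$, where $\Delta\ge1$ and $\bar\chi=\chi+\gamma_k\Delta^2$ is small. On this box, (7.8) and Taylor's formula give
$$|\Gamma|\le C\Delta^2\bar\chi,\qquad|\partial_y\Gamma|\le C\Delta\bar\chi,\qquad|\partial_\nu\Gamma|\le C\Delta^2.\tag{7.10}$$

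**Lemma 7.5.** *Put $\chi_k=d^{-1/2}+d^{-r/2}\bar e_k$. If $k\ge k_*$ and $e_k\le d^{r/2-0.1}$, then at step $k$*
$$\|y\|_\infty\prec e_k,\qquad\|\nu-1\|_\infty\prec\chi_k,\qquad\operatorname{osc}(y-V^{(k)})\prec\chi_ke_k.$$

*Proof.* Put $E_k=\operatorname{osc}(y-V^{(k)})$. From $k_0$ up to the step in question, we maintain
$$\|y\|_\infty\le D\bar e_k,\qquad\|\nu-1\|_\infty\le D^{C_3}\chi_k,\qquad E_k\le\bar e_k.\tag{7.11}$$
At $k_0$ these bounds follow from Lemmas 7.1(b), 7.3 and 7.4(a).

Assume (7.11) at step $k$. Since $\gamma_k\bar e_k^2\prec\chi_{k+1}$, (7.10) gives $|G_{ij}|\le CD^2\bar e_k^2$ and $\Gamma\prec\chi_{k+1}\bar e_k^2$. The first equation of (7.9) yields $\nu'-1\prec\chi_{k+1}$. The power of $D$ here does not depend on $C_3$, and this fixes $C_3$.

Next, with $V=V^{(k)}$,
$$(y_i-y_j)^2=(V_i-V_j)^2+O\big((\|V\|_\infty+E_k)E_k\big).$$
Lemma 7.2 and $|J\tilde Y|\le d^{-1/2}$ give
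$$P_i\big((V_i-V)^2\tilde Y\big)=-2e_kV_i+J(V^2\tilde Y)+O_\prec(d^{-1/2}\bar e_k^2).$$
The second equation of (7.9) therefore becomes
$$\nu_i'y_i'=V_i'-\tfrac12Ia_kJ(V^2\tilde Y)+O\big((\|V\|_\infty+E_k)E_k\big)+O_\prec(\chi_{k+1}\bar e_k^2).$$
The right side is at most $(\log d)^C\bar e_{k+1}$ in modulus. So $\|y'\|_\infty\le D\bar e_{k+1}$, the weighted mean is $m+o(1)$, and the projection is inactive. The second term on the right does not depend on $i$. Dividing by $\nu_i'$ gives
$$E_{k+1}\le C(\|V\|_\infty+E_k)E_k+D^C\chi_{k+1}\bar e_{k+1}.$$

For $k\le k_1$, the factor multiplying $E_k$ is at most $C\vartheta$, by Lemmas 7.3 and 7.4(a). The choice of $L$ ensures $(C\vartheta)^{k_1-k_0}\le1/d$, so $E_{k_1}\prec d^{-1/2}$.

By Lemma 7.4(b), only $O(\log\log d)$ steps follow $k_1$. Each multiplies $E_k/\bar e_k$ by at most $(\log d)^C$, so the product of these factors is at most $D$. Also $\chi_l\le C\chi_k$ for $l\le k$. Hence $E_k\prec\chi_k\bar e_k=d^{-\Omega(1)}\bar e_k$. This closes the induction and proves the lemma. ∎

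### 7.4 Proof of Theorem 4.2

The events involving $X_0$ fail with probability at most $n^{-2}$. By Fubini's theorem, with probability tending to one they hold for a set of values of $X_0$ of measure at least $1-1/n$. Let $\mathcal G$ be this set together with the design points. In both theorems it now suffices to bound the error at $X_0,\dots,X_n$.

At $\lambda=\Lambda$ we have $Ie_k\le C_4^{2^{k-k_*}}$, with $C_4\ge2$ independent of $C_*$. Choose $k$ so that this bound lies in $[d^{0.05},d^{0.1}]$, and set $C_*=C_4^{20r}$. At $\lambda=\Lambda/C_*$ we have $Ib_{k_*}\ge2C_*$, and hence $Ie_k\ge d^r$. Since $e_k$ has degree $d^{o(1)}$, it changes by a factor $1+o(1)$ between neighboring points of $\mathcal L$. So some $\lambda\in\mathcal L\cap[\Lambda/C_*,\Lambda]$ has $e_k\asymp d^{r/4+2\kappa}$.

Define
$$u^2=I\gamma_k\alpha_k^2,\qquad\phi_u(t)=\exp(-u^2t^2/2).\tag{7.12}$$
Then $u\prec d^{2\kappa}\prec u$ and $\varepsilon+\chi_k\prec d^{-10\kappa}$. By (7.8) and Lemmas 7.4(c) and 7.5,
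$$\exp(-s_{ij})=\phi_u(\zeta_j^{(k)}-f_i)+O_\prec(d^{-8\kappa}).$$

We make three replacements. Lemma 7.2 replaces $P_i$ by $J$. Lemma 7.4(c) replaces $\zeta_j^{(k)}$ by $f_j$. Finally, $J$ is replaced by the expectation, with error $O_\prec(n^{-1/2})$ w.o.p. The last bound is uniform in $u$ and $f_i$, because $\phi_u(\cdot-f_i)$ is a mixture of indicators of intervals, and intervals form a VC class. The weighted mean at step $k+1$ thus equals
$$\frac{E[\phi_u(f(X)-f_i)\,g(f(X))]+O_\prec(d^{-8\kappa})}{E\,\phi_u(f(X)-f_i)+O_\prec(d^{-8\kappa})},$$
where the expectations are over a fresh $X$.

Divide the range in Lemma 7.1(a) into intervals of length $1/u$. Those of $f(X)$-probability below $d^{-4\kappa}$ have total probability $\prec d^{-2\kappa}$. If $f_i$ lies in any other interval, the denominator is at least $d^{-4\kappa}/2$. Since $\phi_u(t)\le\exp(-d^\kappa)$ for $|t|>d^{-\kappa}$, we obtain
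$$|\widehat\theta_i^{(k+1)}-g(f_i)|\le\omega(f_i,d^{-\kappa})+O_\prec(d^{-4\kappa}).$$
Squaring and integrating over $X_0$ proves the theorem. ∎

### 7.5 Proof of Theorem 4.1

Now $r=1$, and we cannot select $\lambda$. The final bandwidth $1/u$ may be almost as small as $d^{-1/4}$, far below the error $\varepsilon$ of the score. Such narrow windows could select observations according to their own noise. Two more lemmas exclude this.

Call a step $k\ge k_*$ *regular* if $\|y\|_\infty\prec e_k$ and, with $\zeta=\zeta^{(k)}$,
$$y_i=\text{const}+\alpha_k\{\zeta_i+\psi_1(\zeta_i)+O_\prec(d^{-0.3})\},\qquad\nu_i=1+\psi_2(\zeta_i)+O_\prec(d^{-0.3}),$$
for some functions with $\|\psi_1\|_{\rm BL}+\|\psi_2\|_{\rm BL}\prec e_kd^{-1/2}$.

**Lemma 7.6.** *If $k$ is regular and $d^{0.1}\le e_k\le d^{1/4-2\kappa}$, then $k+1$ is regular.*

*Proof.* Put $\chi=e_k^2d^{-1/2}\in[d^{-0.3},d^{-4\kappa}]$. Then (7.10) applies with $\Delta\prec e_k$ and $\bar\chi\prec\chi$. Substituting the regular representation gives
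$$G_{ij}=\tfrac I2\alpha_k^2(\zeta_i-\zeta_j)^2+\tilde\Gamma(\zeta_i,\zeta_j)+O_\prec(e_k^2d^{-0.3}),\qquad\|\tilde\Gamma\|_{\rm BL}\prec e_k^2\chi.$$
By Lemma 7.2, we may replace $P_i$ by $J$ for the first two terms, at a cost $\prec e_k^2d^{-1/2}$. The resulting averages depend on $i$ only through $\zeta_i$. So (7.9) becomes
$$\nu_i'=1+\psi_3(\zeta_i)+O_\prec(d^{-0.3}),$$
$$\nu_i'y_i'=R_i'/\lambda+c_k\alpha_k\zeta_i+\text{const}+e_k^2\{\psi_4(\zeta_i)+O_\prec(d^{-0.3})\},$$
with $\text{const}\prec e_k^2$ and $\|\psi_3\|_{\rm BL}+\|\psi_4\|_{\rm BL}\prec\chi$. In particular, $\|y'\|_\infty\prec e_k^2$ and the projection is inactive.

Divide by $\nu_i'$. This changes $R_i'/\lambda$ by $O_\prec(\chi)$, which the remainder absorbs. The other changes are either remainders or functions of $\zeta_i$ with norm $\prec e_k^2\chi$. Since $\alpha_{k+1}\asymp e_k^2$,
$$y_i'=\text{const}+\alpha_{k+1}\{\zeta_i'+\psi_5(\zeta_i)+O_\prec(d^{-0.3})\},\qquad\|\psi_5\|_{\rm BL}\prec\chi.$$
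Finally,
$$\zeta'-\zeta=\frac{R'-\mu B_{k+1}\zeta}{\lambda\alpha_{k+1}}\prec e_k^{-2}.$$
Replacing $\zeta_i$ by $\zeta_i'$ in $\psi_3$ and $\psi_5$ thus costs $O_\prec(d^{-1/2})$. Since $\chi\asymp e_{k+1}d^{-1/2}$, step $k+1$ is regular. ∎

Put $T=2\sqrt{\kappa\log d}$, and recall that $\delta=C\varepsilon+d^{-\kappa}$.

**Lemma 7.7.** *W.o.p., for all scores satisfying (7.7), all $|t|\le T+1$, all $u\in[d^{3\kappa/2},d^{1/4}]$ and all $\theta_0\in\Theta$,*
$$d^{-5\kappa/2}/u\le J\phi_u(\zeta-t)\le C/u,$$
$$\big|J\big(\phi_u(\zeta-t)(Y-\theta_0)\big)\big|\le C\Big(\sup_{|z-t|\le\delta/2}|g(z)-\theta_0|+\delta\Big)J\phi_u(\zeta-t).$$

*Proof.* **Decoupling.** Write $X_j=f_jv/\sqrt d+(1-f_j^2/d)^{1/2}W_j$. The unit vector $W_j\perp v$ is independent of $(f_j,Y_j)$. Let $X_j^*$ be obtained by replacing $f_j$ with an independent copy $f_j^*$. It is again uniform on $\mathbb S$.

For the purpose of the proof, divide the sample into $\lceil d^{0.6}\rceil$ nearly equal blocks. Each has at least $d^{0.4}$ elements. For $j$ in a block $\mathcal B$ and $l\in\mathcal W$, put
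$$\xi_j^{(l)}=\sum_{j'\notin\mathcal B}K_l(\langle X_j^*,X_{j'}\rangle)\tilde Y_{j'}-\mu B_lf_j^*.$$
This variable obeys the bound of Lemma 7.1(c), by the same proof. We claim that w.o.p.
$$R_j^{(l)}=\mu B_lf_j+\tilde Y_j+\xi_j^{(l)}+O_\prec(\Lambda d^{-0.3}).\tag{7.13}$$

The term $j'=j$ of $R_j^{(l)}$ is $\tilde Y_j$. For the others, condition on $X_j$ and $X_j^*$, and apply Bernstein's inequality after truncation.

- The remaining terms of $\mathcal B$ have total mean and variance $\prec\Lambda d^{-0.6}$. Each is $\prec d^{-1/2}$ w.o.p. So their sum is $\prec\Lambda d^{-0.3}$.
- Outside $\mathcal B$, subtract the sum at $X_j^*$ from the sum at $X_j$. By (7.3), the mean of the difference is $\mu B_l(f_j-f_j^*)+O_\prec(\Lambda d^{-1/3})$. Since $|X_j-X_j^*|\prec d^{-1/2}$, each summand is $\prec1/d$ w.o.p. It is nonzero with probability at most $2p_l$, and $np_l\prec\Lambda d$. So the fluctuation is $\prec\sqrt{\Lambda/d}$.

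This proves (7.13). By (7.7),
$$\zeta_j=\zeta_j^*+O_\prec(d^{-0.3}),\qquad\zeta_j^*:=f_j+s_0\tilde Y_j+\xi_j,$$
where $s_0=\sum\beta_l/\Lambda\le C/\Lambda$, and $\xi_j=\sum\beta_l\xi_j^{(l)}/\Lambda$ satisfies $|\xi_j|\le C(\varepsilon+d^{-1/3})$.

**Concentration.** Fix $(\beta,t,u)$ and a block $\mathcal B$. Condition on the data outside $\mathcal B$ and on $(W_j,f_j^*)_{j\in\mathcal B}$. The $\xi_j$ with $j\in\mathcal B$ are then fixed, while the pairs $(f_j,Y_j)$ remain i.i.d. Let $\pi$ be the density of $f(X)$. For any function $h$, the conditional mean of $\phi_u(\zeta_j^*-t)h(Y_j)$ is
$$\int\phi_u(x-t)\int h(y)\,\pi(z)\,p(y,g(z))\,P(dy)\,dx,\qquad z=x-\xi_j-s_0(y-m).\tag{7.14}$$

We have $\pi\le C$ and $p(y,\theta)\le C\bar p(y)$, where $\bar p$ is the sum of the densities at the two ends of $\Theta$. For $h(y)=1$ or $h(y)=y$, the first two conditional moments are therefore $O(1/u)$. By Bernstein's inequality, the block average deviates from its conditional mean by
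$$O_\prec\big((ud^{0.4})^{-1/2}+d^{-0.4}\big)=O_\prec(d^{-0.075}/u).$$
This holds w.o.p. for all blocks and all parameters at once. Indeed, both sides have polynomial Lipschitz constants in $(\beta,t,u)$, so a net of size $\exp(O(\log^2d))$ suffices. The same bounds hold for $u/2$.

Moreover, $|\phi_u(\zeta_j-t)-\phi_u(\zeta_j^*-t)|\prec d^{-0.05}\phi_{u/2}(\zeta_j^*-t)$. Thus $J(\phi_u(\zeta-t)h(Y))$ equals the average of (7.14) over $j$, up to $O_\prec(d^{-0.05}/u)$. This gives the upper bound $C/u$.

**Conditional means.** In (7.14), restrict to $|x-t|\le(\log d)/u$ and $|y|\le C\log n$. The cost is $O(1/d)$. On this range $|z-t|\le\delta/2$, if the constant in $\delta$ is large. Since $|(\log\pi)'(z)|\le2|z|$ here and $s_0T\le C\varepsilon$,
$$\pi(z)=\pi(x-\xi_j)\exp\{O(\varepsilon|y-m|)\}.$$
Also,
$$|p(y,g(z))-p(y,\theta_0)|\le C|g(z)-\theta_0|(1+|y|)\bar p(y),\qquad\int(y-\theta_0)p(y,\theta_0)P(dy)=0,$$
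and $\bar p$ has an exponential moment. For $h(y)=y-\theta_0$, the inner integral is therefore at most
$$C\Big(\sup_{|z-t|\le\delta/2}|g(z)-\theta_0|+\delta\Big)\pi(x-\xi_j)$$
in modulus. For $h=1$, restricting $y$ to a fixed bounded set shows that it is at least $c\,\pi(x-\xi_j)\ge d^{-2\kappa-o(1)}$. Since $0.05-5\kappa/2>\kappa$, the approximation errors are absorbed, and both assertions follow. ∎

*Completion of the proof.* Let $\mathcal E$ be the set of $\lambda\in[\Lambda/2,\Lambda]$ for which some $e_k$ lies in $(d^{1/4-2\kappa},d^{1/4+2\kappa}]$. By Lemma 7.4, this requires $2^{k-k_*}\asymp\log d$, which leaves a bounded number of steps. By Lemma 7.4(b), each such step contributes one interval, of length at most $C\kappa$ in $\log\lambda$. So $\mathcal E$ has the stated form.

Let $\lambda\notin\mathcal E$. At the first step with $e_k\ge d^{0.1}$ we have $e_k\le Cd^{0.2}$. By Lemma 7.5 this step is regular, with $\psi_1=\psi_2=0$. At most two applications of Lemma 7.6 lead to a regular step $k$ with
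$$d^{1/4+2\kappa}<e_k\le Cd^{1/2-4\kappa}.$$
Define $u$ by (7.12), so that $d^{2\kappa}\prec u\prec d^{1/4-4\kappa}$. With $\zeta=\zeta^{(k)}$, regularity and (7.8) give
$$\sqrt{2s_{ij}}=u|\zeta_j-\zeta_i|\,(1+O_\prec(d^{-4\kappa}))+O_\prec(d^{-0.05}).$$
Consequently,
$$|\exp(-s_{ij})-\phi_u(\zeta_j-\zeta_i)|\prec d^{-4\kappa}\phi_{u/2}(\zeta_j-\zeta_i).$$

Let $|f_i|\le T$. Lemma 7.4(c) gives $|\zeta_i-f_i|\le\delta/2$. Apply (7.4) to $\phi_u(\cdot-\zeta_i)$. Its last term is at most $C\eta u\,J\phi_{u/2}(\zeta-\zeta_i)\le C\eta$, by Lemma 7.7. The same argument applies to $\phi_{u/2}$. Hence, for $Z\in\{1,\tilde Y\}$,
$$P_i\big(\exp(-s_{i\cdot})Z\big)=J\big(\phi_u(\zeta-\zeta_i)Z\big)+O_\prec(d^{-4\kappa}/u).$$

Now use Lemma 7.7 with $t=\zeta_i$ and $\theta_0=g(f_i)$. The weighted mean at step $k+1$ differs from $g(f_i)=\theta(X_i)$ by at most
$$C\{\omega(f_i,\delta)+\delta\}+O_\prec(d^{-3\kappa/2}).$$
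Projection onto $\Theta$ does not increase this error, and (4.1) follows. The set $\mathcal E$ and the step $k+1\le k_{\max}$ depend only on the sample. Finally, $\boldsymbol P(|f(X)|>T)\le2d^{-2\kappa}$, which gives the $L^2$ bound. ∎
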